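# Sharp Barrier-Gain Thresholds for Prescribed Performance Consensus of Scalar Agents under Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how weak a barrier can be if it is to keep a stochastic multi-agent system strictly inside prescribed performance bounds with probability one. We use the model of Jagtap and Dimarogonas: scalar agents driven by one Brownian motion through a diffusion function with Lipschitz constant $k_g$. Their control laws have a double pole at the performance bound. We consider a simple pole with gain $\theta$ and prove two results. $(i)$ On a connected graph, the classical funnel law enforces all exponential performance bounds, for all such diffusion functions, if and only if $\theta\lambda_*\ge k_g^2/2$. Here $\lambda_*$ is the least algebraic connectivity of a spanning tree. $(ii)$ On a path of $n$ agents with identical bounds, the critical gain is $(1+o(1))\,k_g^2n^2/(16\ln n)$. The lower bound in $(ii)$ holds for every law whose edge inputs are dominated by such a pole, including centralized laws, and the distributed funnel law attains it.

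## I. Introduction

Consensus protocols are often required to meet transient specifications. Prescribed performance control [2] and funnel control [3] meet them with a feedback that diverges as the error approaches a prescribed bound. For deterministic networks, edge-wise feedback of this kind needs no gain tuned to the graph [4].

Jagtap and Dimarogonas [1] posed the problem for agents with common state-dependent noise. Their inputs grow like $d^{-2}$, where $d$ is the distance of a relative position from its bound. They state almost sure consensus on trees, with performance in a moment sense, under the sufficient condition $L_e-\frac12k_g^2I>0$ on the edge Laplacian. This leaves open how far the barrier can be weakened.

For a single constraint the answer is known. By Feller's test the critical growth is $d^{-1}$, and its coefficient matters; see [5] for the corresponding barrier-function conditions. For several constraints, the closest work we know is by Lépingle [6], following [7]. He proved that a standard Brownian motion repelled by the walls of a polyhedron never meets two walls at once, so a one-dimensional test at each wall suffices. Małecki [8] recently excluded multiple collisions for a broad class of repelling particles with independent drivers. Corners can be reached under other covariance structures [9]. Gassiat and Gess [10] found a sharp noise threshold for Hamilton–Jacobi equations driven by one Brownian motion. None of these works gives the gain that a network with common noise needs.

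We show that this gain is decided by many constraints becoming active at the same instant. Our first theorem shows that the condition of [1], made non-strict and weighted by the gain, is necessary and sufficient for the simple-pole funnel law to handle all performance functions on a tree. On a general graph it must hold for every spanning tree. Our second theorem treats long paths with identical performance functions. It gives a lower bound for all laws with simple-pole edge inputs and an asymptotically equal upper bound. The constant $1/16$ comes from a theorem of Davis [11] on exceptional times of Brownian motion. Throughout, we require the strict performance inequality at all times, rather than its moment version.

Section II gives the model, the auxiliary lemmas and the problem. Section III proves the two theorems. Section IV evaluates the thresholds on examples, and Section V concludes.

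## II. Preliminaries and Problem Statement

### A. Notations

Let $W$ be a scalar Brownian motion on a filtered probability space satisfying the usual conditions. We write $|\cdot|$ for the Euclidean norm and $K$ for constants that may change from line to line. For an index set $S$, the vector $\Pi_Sx$ is the restriction of $x$ to $S$ minus its mean over $S$. We omit $S$ when it contains all indices.

Let $H_j=\sum_{i=1}^j1/i$ and $\Delta w_j=w_{j+1}-2w_j+w_{j-1}$. For any sequence $U$, setting $c_j=(j+1)(U_{j+1}-U_j)$ gives
$$j\,\Delta(jU_j)=c_j+(j-1)(c_j-c_{j-1}).\tag{1}$$

### B. Graph Theory

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ vertices and incidence matrix $D$, whose columns are $D_e$. For a vector $x$ on the vertices, put $\bar x=D^\top x$.

A subtree $T$ has a positive definite edge Laplacian $L_T=D_T^\top D_T$. Its least eigenvalue $\lambda(T)$ is the algebraic connectivity of $T$. Define
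$$\lambda_*=\min\{\lambda(T):T\text{ a spanning tree of }\mathcal G\}.$$
Every subtree satisfies $\lambda(T)\ge\lambda_*$, because $L_T$ is a principal submatrix of the edge Laplacian of a spanning tree.

On the path we take $\bar x_j=x_{j+1}-x_j$ for $0<j<n$. Then $D^\top D=-\Delta$, with zero boundary values at $0$ and $n$. Its inverse has positive entries and maps $\mathbf 1$ to the vector $p_j=j(n-j)/2$.

### C. System Description

We consider the agents of [1], with the external input written as $v=-Df$:
$$dx=-D(\bar x+f)\,dt+G(x)\,dW,\qquad G(x)=[g(x_1),\dots,g(x_n)]^\top.\tag{2}$$
The function $g$ is Lipschitz with constant $k=k_g>0$. Since $|\Pi_Sx|^2=|S|^{-1}\sum_{\{i,j\}\subset S}(x_i-x_j)^2$, we have
$$|\Pi_SG(x)|\le k|\Pi_Sx|.\tag{3}$$

### D. Prescribed Performance

As in [1], each edge has a performance function
$$\rho_e(t)=(\rho_{e0}-\rho_{e\infty})\mathrm e^{-\epsilon_et}+\rho_{e\infty},\qquad \rho_{e0}>\rho_{e\infty}>0,\quad\epsilon_e>0.$$
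The *margin* of the edge is $d_e=\rho_e-|\bar x_e|$. Initial states are deterministic and have positive margins. The system is considered up to
$$\tau=\lim_{\eta\downarrow0}\inf\{t:\min_ed_e(t)\le\eta\}.$$

The *funnel law with gain* $\theta>0$ is
$$f_e=\frac{2\theta\bar x_e}{1-\bar x_e^2/\rho_e^2}=\frac{\theta\rho_e^2}{\rho_e-\bar x_e}-\frac{\theta\rho_e^2}{\rho_e+\bar x_e}.\tag{4}$$
It is distributed, and the closed loop does not depend on the orientation of the edges. It is locally Lipschitz, so (2) has a unique solution before $\tau$. Moreover,
$$\theta\bar x_e^2\le|f_e|\,d_e\le\theta\rho_e^2.\tag{5}$$

More generally, a law has *gain at most* $\theta$ if its inputs are progressively measurable and there is a constant $B$ such that, along every solution and before $\tau$,
$$|f_e|\le\theta\rho_e^2/d_e+B\quad\text{for all }e.\tag{6}$$
Such a law may know $g$ and use the whole history of all agents.

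Our lower bounds use $g(x)=kx$. In that case put $M_t=\exp(kW_t-k^2t/2)$, $X=x/M$ and $F=(\bar x+f)/M$. For a performance function $\rho$, put $R=\rho/M$. Itô's formula gives
$$\dot X=-DF,\qquad dR=(k^2+\dot\rho/\rho)R\,dt-kR\,dW.\tag{7}$$

### E. Auxiliary Lemmas

For $0\le s\le t$, write $\omega_t(s)=W_t-W_{t-s}$ and $\omega_t^*(s)=\max_{r\le s}|\omega_t(r)|$.

**Lemma II.1.** *Under the law (4), the following hold almost surely on $\{\tau<\infty\}$.*

*(a) Each $f_e$ is integrable on $[0,\tau)$, and $x$ has a limit $x(\tau)$ at which some margin vanishes.*

*(b) Suppose that all $\rho_e$ equal $\rho$, and let $\sigma=D^\top G(x)/\rho$. Then, as $s\downarrow0$,*
$$\int_{\tau-s}^\tau\sigma\,dW=\sigma(\tau)\,\omega_\tau(s)+o(\sqrt s).$$

*Proof.* We work on a bounded time interval and stop $x$, $\rho_e$ and $\sigma$ at $\tau$.

(a) The vectors $\Pi x$ and $\Pi G(x)$ are bounded. Itô's formula for $|\Pi x|^2$ therefore bounds $\mathbb E\int_0^{t\wedge\tau}\sum_e\bar x_ef_e\,dr$. Since $\bar x_ef_e\ge0$ and $|f_e|\le K(1+\bar x_ef_e)$, each $f_e$ is integrable, and $\Pi x$ converges. The mean $\mu$ of $x$ has no drift, and its diffusion coefficient is at most $K(1+|\mu|)$ in absolute value. Hence $\mu$ is a martingale with bounded moments of all orders, and it converges too.

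(b) Put $y=\Pi x/\rho$. Its diffusion coefficient is bounded, and its drift is $-Df/\rho$ plus a bounded term. For $t_0\le t<\tau$, (5) gives
$$-\frac{f_e(t)}{\rho(t)}\big(\bar y_e(t)-\bar y_e(t_0)\big)\le\frac{|f_e(t)|}{\rho(t)}\big(1-|\bar y_e(t)|\big)\le\theta.$$
Itô's formula and induction on $q$ now yield $\mathbb E|y(t)-y(t_0)|^{2q}\le K_q(t-t_0)^q$. The same bound holds for $\mu$ by the Burkholder–Davis–Gundy inequality, and hence for $\sigma$. By Kolmogorov's criterion, $\sigma$ and $W$ are Hölder continuous with exponent $3/8$.

A second use of the Burkholder–Davis–Gundy inequality gives
$$\mathbb E\sup_{t_0\le t\le t_0+2h}\Big|\int_{t_0}^t(\sigma-\sigma(t_0))\,dW\Big|^8\le Kh^8.$$
The supremum of the absolute value thus exceeds $h^{3/4}$ with probability at most $Kh^2$. By Borel–Cantelli, it is at most $h^{3/4}$ for all small dyadic $h$ and all multiples $t_0$ of $h$. If $h/2<s\le h$, one such interval contains $[\tau-s,\tau]$. So the error in (b) is $O(s^{3/4})$. ∎

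**Lemma II.2** (Davis [11]). *Almost surely, $\sup_t\liminf_{s\downarrow0}(W_{t+s}-W_t)/\sqrt s=1$.*

We need the upper bound in this result to survive a small perturbation.

**Lemma II.3.** *For every $A>1$ there is $\delta>0$ such that, almost surely, for all $t>0$,*
$$\liminf_{s\downarrow0}\frac{|\omega_t(s)|+\delta\omega_t^*(s)}{\sqrt s}\le A.$$

*Proof.* Let $\omega$ be a Brownian motion and $\omega^*$ the running maximum of $|\omega|$. Let $\mathcal B_U$ be the event that $|\omega(s)|+\delta\omega^*(s)\ge A\sqrt s$ on $[\mathrm e^{-U},1]$. We first bound its probability.

The process $Y_u=\mathrm e^{u/2}\omega(\mathrm e^{-u})$ is a stationary Ornstein–Uhlenbeck process with generator $\mathcal A\psi=\frac12(\psi''-y\psi')$. Fix $1<b<a<A$, and put $\psi(y)=(y^2-b^2)^\beta$ for $|y|\ge a$. On that set,
$$\frac{\mathcal A\psi}{\psi}=-\beta-\frac{\beta}{y^2-b^2}\Big(b^2-1-\frac{2(\beta-1)y^2}{y^2-b^2}\Big)\le-\beta$$
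if $\beta>1$ is close enough to $1$. Extend $\psi$ to a positive $C^2$ function on $\mathbb R$. For large $\Lambda$ we then have $\mathcal A\psi\le(\Lambda(A-|y|)_+^2-\beta)\psi$ everywhere.

Put $O_U=\int_0^U(A-|Y_u|)_+^2du$. Then $\psi(Y_U)\mathrm e^{\beta U-\Lambda O_U}$ is a supermartingale, so $\mathbb E\,\mathrm e^{-\Lambda O_U}\le K\mathrm e^{-\beta U}$.

On $\mathcal B_U$ we have $O_U\le\delta^2Z^2$, where $Z^2=\int_{\mathrm e^{-U}}^1\omega^*(s)^2s^{-2}ds$. Doob's inequality gives $\mathbb EZ\le2\sqrt U$. The functional $Z$ is a seminorm of the path. By Hardy's inequality it is at most twice the Cameron–Martin norm. Gaussian concentration therefore gives $\mathbb P(Z\ge\mathbb EZ+r)\le\mathrm e^{-r^2/8}$. Taking $r=4\sqrt U$, we obtain
$$\mathbb P(\mathcal B_U)\le\mathrm e^{-2U}+K\mathrm e^{-(\beta-36\Lambda\delta^2)U}\le K\mathrm e^{-\beta'U}$$
with $\beta'>1$, provided $\delta$ is small.

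Now fix $\gamma\in(1/\beta',1)$ and suppose that the lower limit exceeds $A$ at some $t$. Then the ratio exceeds some $A'>A$ on $(0,s_0]$, for a rational $s_0<t$. By Lévy's modulus of continuity, moving $t$ to the next multiple of $h$ changes the numerator by $O(\sqrt{h\ln(1/h)})$. For all small $h$, the ratio at that grid point is thus at least $A$ on $[s_0h^\gamma,s_0]$.

For fixed $s_0$, the probability that some grid point in a given bounded interval has this property is $O(h^{\gamma\beta'-1})$, by scaling. This tends to zero. A countable union of null events finishes the proof. ∎

The last two lemmas are deterministic. They produce the logarithm in the lower and upper bounds, respectively.

**Lemma II.4.** *Let $0<\delta\le1/8$. For all large $n$ there is a sequence $r$ with $r_0=r_n=0$ such that*
$$r_j>0,\qquad r_j(1+\Delta r_j)\ge(1-5\delta)\frac{n^2}{8\ln n}\qquad(0<j<n).$$

*Proof.* Put
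$$U_j=\sqrt{\delta^2+H_j/\ln n},\qquad b=\frac{(1-2\delta)n}2,\qquad r_j^0=bjU_j-\frac{(1-\delta)j^2}2.$$
In (1) we have $c_j=1/((U_j+U_{j+1})\ln n)$ and $c_j-c_{j-1}=O_\delta(1/(j\ln^2n))$. Hence, uniformly for $1\le j\le n/2$,
$$j(1+\Delta r_j^0)=\delta j+\frac{(1+o(1))\,b}{2U_j\ln n}.$$

If $j\le\delta^2n$, then $j\le\delta nU_j$, so $r_j^0/j\ge(1-3\delta)nU_j/2$. The required inequality for $r^0$ follows because $(1-3\delta)(1-2\delta)>1-5\delta$.

If $\delta^2n<j\le n/2$, then $U_j\ge1$ for large $n$, so $r_j^0/j\ge n/8$. The product is then at least $\delta^3n^2/8$, which suffices for large $n$.

Finally, put $r_j=r^0_{\min(j,n-j)}$. For $|j-n/2|\le2$ and large $n$,
$$r^0_{j+1}-r^0_j=\tfrac n2\big[(1-2\delta)\sqrt{1+\delta^2}-(1-\delta)+o(1)\big]<0.$$
So the reflection can only increase the second difference at $j=\lfloor n/2\rfloor$. The remaining indices follow by symmetry. ∎

**Lemma II.5.** *Let $J\ge2$ and $u_0\equiv0$. Let $u_1,\dots,u_J$ be nonnegative, nondecreasing and continuous on $[0,s]$, and $C^1$ on $(0,s]$. If $\dot u_j\,\Delta u_j\ge\theta>0$ on $(0,s]$ for $0<j<J$, then*
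$$u_J(s)/J\ge2\sqrt{\theta s}\,\big(\sqrt{\ln J}-1\big).$$

*Proof.* Put $Q_j=\sqrt{1+H_J-H_j}$ and $q_j=j(Q_j-1)$, so that $q_0=q_J=0$. Apply (1) to $U=1-Q$, for which $c_j=1/(Q_j+Q_{j+1})$. For $0<j<J$, write $z=Q_{j+1}\ge1$. Then $c_{j-1}\le c_j\le1/(2z)$, and
$$c_j-c_{j-1}=c_jc_{j-1}\Big(\frac{c_{j-1}}j+\frac{c_j}{j+1}\Big)\le\frac1{4jz^3}.$$
Also $Q_j-1\le z-3/4$. Consequently,
$$q_j(-\Delta q_j)\le\frac12\Big(1-\frac3{4z}\Big)\Big(1+\frac1{2z^2}\Big)<\frac12.$$

Let $c=u_J(s)/J$. Since $u$ is convex in $j$ and nondecreasing in time, $w_j(t)=cj-u_j(s-t)$ is nonnegative. Put $\underline w_j(t)=2\sqrt{\theta t}\,q_j$. For $0<t<s$ and $0<j<J$,
$$\dot w_j(-\Delta w_j)\ge\theta>\dot{\underline w}_j(-\Delta\underline w_j).$$

Suppose that $w-\underline w$ has a negative minimum on $[0,t_1]\times\{0,\dots,J\}$ for some $t_1<s$. It is attained at $t>0$ and $0<j<J$. There $0<\dot w_j\le\dot{\underline w}_j$ and $0<-\Delta w_j\le-\Delta\underline w_j$, which contradicts the last display. Hence $c\ge w_1(s)\ge2\sqrt{\theta s}\,(\sqrt{H_J}-1)$, and $H_J\ge\ln J$. ∎

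### F. Problem Statement

Given the graph and the performance functions, call a law *safe* if $\tau=\infty$ almost surely for every initial state and every $k$-Lipschitz $g$.

**Problem II.6.** Find the least gain at which the funnel law is safe, and decide whether another law can be safe with a smaller gain.

## III. Minimal Gains for Prescribed Performance Guarantees

The first theorem gives the exact threshold of the funnel law when the performance functions are arbitrary.

**Theorem III.1.** *Consider (2) on a connected graph. The funnel law (4) is safe for every choice of performance functions if and only if*
$$\theta\lambda_*\ge k^2/2.\tag{8}$$

*Proof of sufficiency.* We use McKean's martingale argument, as in [6], for the distance to a moving corner. Suppose that $\mathbb P(\tau<\infty)>0$.

On this event, let $\mathcal C$ be a connected component of the graph formed by the edges with $d_e(\tau)=0$. Let $S$ be its vertex set, and orient it so that $\bar x_e(\tau)=\rho_e(\tau)$. Consider
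$$P_t=\{a\in\mathbb R^S:\ \mathbf 1^\top a=0,\ \bar a_e\ge\rho_e(t)\text{ for }e\in\mathcal C\}.$$
This polyhedron contains a large multiple of $\Pi_Sx(\tau)$ and contains no line, so it has a vertex. Every vertex is the zero-mean solution $a^T(t)$ of the equations $\bar a_e=\rho_e(t)$, $e\in T$, for a spanning tree $T$ of $\mathcal C$.

One tree $T$ satisfies $a^T(t)\in P_t$ along a sequence $t\uparrow\tau$. The functions $\bar a^T_e-\rho_e$ are analytic, so this holds on a whole left neighbourhood of $\tau$. Put $z=a^T-\Pi_Sx$ and $Z=|z|$. Then $Z>0$ before $\tau$, and $Z\to0$ as $t\uparrow\tau$.

By countability, we may fix the oriented graph $\mathcal C$, the tree $T$, a time $t_0$ and $\eta>0$ such that the following event has positive probability: $t_0<\tau<\infty$, $Z\to0$, and on $[t_0,\tau)$

- $a^T(t)\in P_t$, and $\bar x_e\ge\rho_e/2$ for $e\in\mathcal C$;
- $d_e\ge\eta$ for all other edges meeting $S$.

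While these conditions hold,
$$dz=\Big(\sum_{e\in\mathcal C}f_eD_e+b\Big)dt-\Pi_SG(x)\,dW,$$
where $|b|\le K$ and $K$ does not depend on $t_0$. On $\mathcal C$ we have $f_e>0$ and $\bar z_e\ge d_e$. By (5), the drift of $Z$ is therefore at least $\Gamma/Z-K$, where $\Gamma=\theta\sum_{e\in T}\bar x_e^2$. By (3) and (8), the diffusion coefficient $\nu$ of $Z$ satisfies
$$\nu^2/2\le k^2|\Pi_Sx|^2/2\le\theta\lambda(T)|\Pi_Sx|^2\le\Gamma.$$

Since $\Gamma$ is bounded away from zero, there is a constant $c>0$ with $c\Gamma\ge K$. After increasing $t_0$, we may add $Z\le1/c$ to the conditions. The process $V=\int_Z^{1/c}\mathrm e^{cr}r^{-1}dr$ then has drift at most
$$\frac{\mathrm e^{cZ}}Z\Big[K-\frac\Gamma Z+\Gamma\Big(\frac1Z-c\Big)\Big]\le0.$$
Started at $t_0$ and stopped when a condition first fails, $V$ is a nonnegative local supermartingale. Its paths are almost surely bounded. Yet $V\to\infty$ on our event, a contradiction.

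*Proof of necessity.* Suppose that (8) fails. Choose an inclusion-minimal subtree $T$ with $\theta\lambda<k^2/2$, where $\lambda=\lambda(T)$, and let $S$ be its vertex set. Let $L_T\ell=\lambda\ell$ with $|\ell|^2=\lambda$.

No entry of $\ell$ vanishes, since deleting such an edge would leave a smaller subtree with eigenvalue $\lambda$. Orient $T$ so that $\ell>0$, and put $\Lambda=\sum_e\ell_e$. Fix a performance function $\rho$ with $\rho(0)=1$, and set
$$g(x)=kx,\qquad\rho_e=\ell_e\rho\quad(e\in T),\qquad\rho_e=16\Lambda\rho\quad(e\notin T).$$
Let $x(0)$ vanish outside $S$, have mean zero on $S$, and satisfy $\bar x_e(0)=(1-\varepsilon)\ell_e$ on $T$. We use the variables of (7).

*Step 1: the other edges.* While $R\in[1/2,2]$ and $\max_i|X_i|\le3\Lambda$, the $F_e$ with $e\notin T$ are bounded. Hence the mean of $X$ over $S$ and the coordinates outside $S$ move at bounded speed. The coordinates in $S$ lie within $2\Lambda$ of their mean. So there is a constant $t_1>0$ such that these $F_e$ stay bounded up to $\tau\wedge\varsigma$, where
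$$\varsigma=t_1\wedge\inf\{t:R\notin[1/2,2]\}.$$
The time $\varsigma$ is positive and does not depend on $\varepsilon$.

*Step 2: a Bessel-type bound.* Put $h_e=R\ell_e-\bar X_e>0$ for $e\in T$. Before $\tau\wedge\varsigma$, and while $\bar X_e\ge0$ on $T$,
$$dh=\big(\theta R^2L_T[\ell_e^2/h_e]_{e\in T}+O(1)\big)dt-kR\,\ell\,dW.$$
Use the inner product $\langle a,b\rangle=a^\top L_T^{-1}b$, whose norm satisfies $\|\ell\|=1$. Define
$$\pi_e=\frac{\ell_e^2}\lambda,\qquad z_e=\frac{h_e}{\ell_e},\qquad u=\langle\ell,h\rangle=\sum_e\pi_ez_e,\qquad y=h-u\ell.$$
Since $\sum_e\pi_e=1$, we have
$$\chi:=u\sum_e\frac{\pi_e}{z_e}-1=\sum_e\pi_e\frac{(z_e-u)^2}{uz_e}.$$
The process $y$ has no martingale part, and
$$du=\Big(\theta\lambda R^2\frac{1+\chi}u+O(1)\Big)dt-kR\,dW,\qquad\frac{d\|y\|}{dt}=-\frac{\theta\lambda R^2\chi}{\|y\|}+O(1).$$
The second formula holds where $y\neq0$. Where $y=0$, we have $\chi=0$, and $d\|y\|/dt=0$ almost everywhere.

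Let $\zeta=\|y\|/u$. Because all $z_e$ are positive, there is a constant $C$ with $\zeta\le C$ and $z_e\le u(1+C\zeta)$. Also
$$\|y\|^2\le|y|^2/\lambda=\sum_e\pi_e(z_e-u)^2.$$
It follows that $\chi\ge\zeta^2/(1+C\zeta)$.

Set $a=2C+1$, so that $(a-\zeta)(1+a\zeta)\ge a(1+C\zeta)$. For $\zeta>0$ this gives
$$1+\chi-\frac{a\chi}\zeta\le1-\frac{\zeta(a-\zeta)}{1+C\zeta}\le\frac1{1+a\zeta}.$$
Therefore $N=u+a\|y\|$ has diffusion coefficient $-kR$ and drift at most $\theta\lambda R^2/N+K$.

*Step 3: reaching the bound.* Choose $0<\beta<1-2\theta\lambda/k^2$. The drift of $N^\beta$ is at most
$$\beta N^{\beta-2}\big[R^2\big(\theta\lambda-(1-\beta)k^2/2\big)+KN\big].$$
Choose $\eta$ so small that $N\le\eta$ makes this at most $-1$ and forces $\bar X_e\ge0$ on $T$. Let $\tau'=\tau\wedge\varsigma\wedge\inf\{t:N\ge\eta\}$.

Since $N(0)=\varepsilon$, optional stopping gives $\mathbb E\tau'\le\varepsilon^\beta$ for $\varepsilon<\eta$. It also shows that $N$ reaches $\eta$ before $\tau\wedge\varsigma$ with probability at most $(\varepsilon/\eta)^\beta$. The first bound implies $\mathbb P(\tau'=\varsigma)\to0$ as $\varepsilon\to0$. Hence $\mathbb P(\tau<\infty)\to1$. ∎

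**Remark III.2.** The sufficiency argument applies to each component separately. For any gain, it shows that every component $\mathcal C$ at a finite time $\tau$ has, almost surely, a spanning tree with $\theta\lambda(T)<k^2/2$. In particular, if $\theta\ge k^2/4$, no edge reaches its bound alone.

On the path, (8) requires $\theta\ge(1+o(1))k^2n^2/(2\pi^2)$. The counterexample uses unequal performance functions and concerns one particular law. The next theorem treats identical performance functions and all laws satisfying (6).

**Theorem III.3.** *For every $\varepsilon\in(0,1)$ there is $n_0$ with the following property. Consider (2) on a path of $n\ge n_0$ agents, with any $k>0$ and the same performance function $\rho$ on all edges.*

*(i) If $\theta\le(1-\varepsilon)\dfrac{k^2n^2}{16\ln n}$, then no law of gain at most $\theta$ is safe. Under any such law, with $g(x)=kx$, we have $\mathbb P(\tau<\infty)>0$ whenever $\bar x(0)$ is close enough to $\rho(0)\mathbf 1$.*

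*(ii) If $\theta\ge(1+\varepsilon)\dfrac{k^2n^2}{16\ln n}$, then the funnel law (4) is safe.*

*Proof of (i).* We compare the solution, path by path, with a profile that collapses like a square root. Square-root drivers play a similar role for the Loewner equation [12].

For large $n$, Lemma II.4 gives a sequence $r$ for which $\gamma=\min_{0<j<n}r_j(1+\Delta r_j)$ satisfies $2\theta<k^2\gamma$. Since $-\Delta(p-r)=1+\Delta r>0$, we have $r_j<p_j$ for $0<j<n$. Choose $a\in(0,k)$ with $2\theta<a^2\gamma$. With $B'=1+B/\rho_\infty$, condition (6) gives
$$|F_j|\le\frac{\theta R^2}{R-|\bar X_j|}+B'R.\tag{9}$$
Fix $\eta\in(0,n^{-2})$ so small that
$$\frac{\theta(1+\eta)^2}{a\gamma}+\frac{B'(1+\eta)\sqrt\eta}{r_j}<\frac a2\qquad(0<j<n).\tag{10}$$

*Step 1: an exceptional time.* Take $A\in(a/k,1)$. By Lemma II.2 and time reversal, with positive probability there is $t_*>0$ such that $W_{t_*}-W_t\ge A\sqrt{t_*-t}$ on a left neighbourhood of $t_*$.

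This neighbourhood contains a rational $t_0$ for which both $t_*-t_0$ and the oscillation of $W$ on $[t_0,t_*]$ are below any prescribed tolerance. One fixed $t_0$ works with positive probability. By stationarity of increments, we may take $t_0=0$. Now
$$\frac{R(t)}{R(t_*)}=\frac{\rho(t)}{\rho(t_*)}\exp\Big(k(W_{t_*}-W_t)-\frac{k^2}2(t_*-t)\Big).$$
Hence there is a constant $t_1>0$ such that, with positive probability, some $t_*\in[t_1,\eta]$ satisfies
$$1+a\sqrt{t_*-t}\le R(t)/R(t_*)\le1+\eta\qquad(0\le t\le t_*).\tag{11}$$

*Step 2: comparison.* Fix such a path, and suppose that $\tau>t_*$. Divide $X$, $F$ and $R$ by the number $R(t_*)$. This preserves (9) and $\dot X=-DF$, and makes $R(t_*)=1$. Define
$$h=R\mathbf 1-\bar X,\qquad z=(-\Delta)^{-1}h,\qquad w=z-(R-1)p.$$
Then $h>0$ and $z>0$ on $[0,t_*]$. Since $w=(-\Delta)^{-1}(\mathbf 1-\bar X)$, we have $\dot w=F$.

At time zero, $h(0)=R(0)(\mathbf 1-\bar x(0)/\rho(0))$ and $R(0)\le1+\eta$. So $z(0)<a\sqrt{t_1}\,(p-r)$ whenever $\bar x(0)$ lies in a deterministic neighbourhood of $\rho(0)\mathbf 1$. By (11), the vector
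$$w(t)+a\sqrt{t_*-t}\;r$$
is then negative at $t=0$. At $t_*$ it equals $z(t_*)>0$. Consider the first time $t\in(0,t_*)$ at which one of its entries, say the $j$th, vanishes. Put $s=t_*-t$.

At this time $w\le0$, so $h_j\le2z_j\le2\eta p_j<1\le R$. Thus $\bar X_j>0$, and the denominator in (9) is $h_j$. The vector $w+a\sqrt s\,r$ has a maximum at $j$, so
$$h_j=R-1-\Delta w_j\ge a\sqrt s\,(1+\Delta r_j)\ge a\gamma\sqrt s/r_j.$$
By (10), the right side of (9) is strictly smaller than $ar_j/(2\sqrt s)$. By continuity, this remains true near $t$. The $j$th entry is therefore strictly decreasing near $t$, and it cannot reach zero from below. This contradiction shows that $\tau\le t_*$ on the event (11).

*Proof of (ii).* Fix $A\in(1,\sqrt{1+\varepsilon})$, and take $\delta$ from Lemma II.3. Consider a path with $\tau<\infty$ on which the conclusions of Lemmas II.1 and II.3 hold. We derive a contradiction when $n$ is large.

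Write $\hat x=\bar x/\rho$ and $\hat f=f/\rho$, with $\hat f_0=\hat f_n=0$. Then
$$d\hat x_j=(\Delta\hat f_j+O(1))\,dt+\sigma_j\,dW,\qquad|\sigma_j|\le k.\tag{12}$$
Choose a maximal run of consecutive edges on which $\hat x_j(\tau)$ has the same value $\pm1$. Changing the signs of $\hat x$, $\hat f$ and $\sigma$ if necessary, assume that this value is $1$. Relabel the edges of the run as $1,\dots,m-1$, where $2\le m\le n$.

*Step 1: looking backward from $\tau$.* For small $s>0$ and $0<j<m$, put
$$h_j(s)=1-\hat x_j(\tau-s),\qquad I_j(s)=\int_0^s\frac{\theta\,dr}{h_j(r)}.$$
These integrals are finite by Lemma II.1(a). For $j\in\{0,m\}$, put $I_j(s)=\int_{\tau-s}^\tau\hat f_j\,dt$ if that edge exists and $\hat x_j(\tau)=-1$. Otherwise put $I_j=0$.

For small $s$, the functions $I_0$ and $I_m$ are nonpositive and nonincreasing. By maximality of the run, $\int_{\tau-s}^\tau\hat f_j\,dt=I_j(s)+O(s)$ for all $0\le j\le m$. Integrating (12) and using Lemma II.1(b), we obtain
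$$0<h_j(s)\le\Delta I_j(s)+\kappa(s)\qquad(0<j<m),\tag{13}$$
where $\kappa(s)=k|\omega_\tau(s)|+o(\sqrt s)$ is nonnegative. Its running supremum satisfies $\kappa^*(s)\le k\omega_\tau^*(s)+o(\sqrt s)$.

By (13), the sequence $I_j-\kappa j(m-j)/2$ is convex on $\{0,\dots,m\}$. Since $I_m\le0$, it is at most $(1-j/m)I_0$. For $0<j<m$ we also have $I_j\ge(1-j/m)I_j$. Dividing by $1-j/m$ gives
$$I_j(s)-I_0(s)\le jm\,\kappa(s)/2\qquad(0<j<m).\tag{14}$$
Set $J=\lfloor n/\ln n\rfloor$.

*Step 2: short runs.* Suppose that $m\le J$. We have $I_2\le m\kappa$, by (14) if $m>2$ and by $I_m\le0$ if $m=2$. So (13) gives $h_1\le2m\kappa$. Using (14) with $j=1$, we get
$$\frac{\theta s}{2m\kappa^*(s)}\le I_1(s)\le\frac{m\kappa^*(s)}2.$$
Hence
$$\liminf_{s\downarrow0}\frac{\omega_\tau^*(s)}{\sqrt s}\ge\frac{\sqrt\theta}{kJ}\ge\frac{\sqrt{\ln n}}4.$$
This contradicts Lemma II.3 once $\delta\sqrt{\ln n}>4A$.

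*Step 3: long runs.* Suppose that $m>J$. Fix a small $s$, and define
$$u_j(r)=I_j(r)-I_0(r)+\kappa^*(s)\frac{j(j-1)}2\qquad(0\le j\le J,\ 0\le r\le s).$$
For $0<j<J$ we have $\dot u_j\ge\theta/h_j$, and (13) gives $\Delta u_j\ge h_j$. So Lemma II.5 applies. Together with (14), it yields
$$2\sqrt{\theta s}\,\big(\sqrt{\ln J}-1\big)\le\frac n2\kappa(s)+\frac J2\kappa^*(s).$$
For large $n$ we have $J/n\le\delta$, and therefore
$$\liminf_{s\downarrow0}\frac{|\omega_\tau(s)|+\delta\omega_\tau^*(s)}{\sqrt s}\ge\sqrt{1+\varepsilon}\;\frac{\sqrt{\ln J}-1}{\sqrt{\ln n}}>A.$$
This again contradicts Lemma II.3. All the conditions on $n$ depend only on $\varepsilon$. ∎

**Remark III.4.** In both safe regimes, the funnel law also gives consensus in the two senses of [1]: $\bar x\to0$ almost surely and in mean square.

Under (8), the drift of $|\Pi x|^2$ is at most $(k^2-4\theta\lambda_*)|\Pi x|^2\le-k^2|\Pi x|^2$. Thus $\mathrm e^{k^2t}|\Pi x|^2$ is a supermartingale.

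On the path, take $V=\sum_jp_j|\bar x_j|$. Since $d\langle\bar x_j\rangle\le k^2\bar x_j^2\,dt$, the local time of $\bar x_j$ at zero vanishes. Tanaka's formula bounds the drift of $V$ by
$$\sum_jp_j\,\Delta|\bar x+f|_j=-\sum_j|\bar x_j+f_j|\le-8V/n^2.$$
Thus $\mathrm e^{8t/n^2}V$ is a supermartingale. Mean-square convergence follows because $\bar x$ is bounded.

## IV. Numerical Examples

Take $k=1$. For a single edge, $\lambda_*=2$, and (8) reduces to the Feller threshold $\theta\ge1/4$.

For three agents on a path, $\lambda_*=1$ and the eigenvector $\ell$ has equal entries. For $1/4\le\theta<1/2$, the counterexample in Theorem III.1 therefore has identical performance functions. By Remark III.2, neither edge can reach its bound alone. Nevertheless, with positive probability both reach their bounds at the same instant.

The path minimizes algebraic connectivity among connected graphs on $n$ vertices [13]. Hence $\lambda_*=4\sin^2(\pi/(2n))$ for every graph with a Hamiltonian path. Evaluating (8) gives the following least gains.

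| Graph | $n=3$ | $n=6$ | $n=100$ |
|---|---|---|---|
| Star | 0.5 | 0.5 | 0.5 |
| Path, cycle or complete graph | 0.5 | 1.866 | 506.6 |

Adding edges never lowers the threshold (8), because it enlarges the set of spanning trees.

## V. Conclusion

For the model of [1], a simple pole enforces the performance bounds almost surely when its gain is large enough. For the funnel law with arbitrary exponential performance functions, the exact threshold on every connected graph is $k_g^2/(2\lambda_*)$. On long paths with identical performance functions, the threshold is asymptotically $k_g^2n^2/(16\ln n)$. Within the class (6), neither centralization, memory nor knowledge of the diffusion function lowers this leading term. The threshold for identical performance functions on general graphs remains open.
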